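# Degenerate saddle points that repel the nonmonotone second-order Wolfe's line search method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit points of the second-order Wolfe's line search method satisfy the second-order necessary conditions. We ask which degenerate points satisfying these conditions can actually be limits. The descent pair consists of a gradient-related direction and an exact or sufficiently accurate eigenvector, scaled by the square root of its negative curvature. Suppose that a stationary point has zero Hessian and leading Taylor form $P$. If $\nabla^2P$ has a negative eigenvalue at every nonzero point, then each step taken nearby increases the distance from the stationary point by a fixed factor, so no infinite run converges to it. If $\nabla^2P$ is positive definite somewhere, then convergent runs exist from an open set of starting points. A partial result holds when the Hessian is singular but nonzero. As an application, every infinite run on the squared modulus of a nonconstant complex polynomial converges to a root.

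*Keywords:* Second-order line search; Wolfe's line search; Descent pair; Degenerate saddle point; Unconstrained optimization

## 1. Introduction

We study line search methods for the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is infinitely differentiable, with gradient $g$ and Hessian $H$. Their values at an iterate $x_k$ are written $f_k,g_k,H_k$, and $\lambda_k=\min\{0,\lambda_{\min}(H_k)\}$. Norms are Euclidean or induced by the Euclidean norm. A point is *indefinite* if $H$ has a negative eigenvalue there, and *second-order stationary* if $g=0$ and $H\succeq0$.

Second-order line searches go back to McCormick [1] and Moré and Sorensen [2]. They move along a parabola built from a descent direction and a direction of negative curvature. The nonmonotone technique of Grippo et al. [3] was combined with such searches by Ferris et al. [4], by Sun and Zhou [5] for the Goldstein's rule, and by Han, Sun and Dang [6] for the Wolfe's rule. These papers conclude that limit points are second-order stationary.

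That conclusion does not exclude the origin for the monkey saddle $x_1^3-3x_1x_2^2$, or for a linear network with at least three layers [7], because the Hessian vanishes there. The almost sure avoidance theorem of Lee et al. [8] also needs a negative eigenvalue at the saddle. Anandkumar and Ge [9] deal with degenerate saddles by using third derivatives.

For $f=|h|^2$, with $h$ a complex polynomial, such saddles arise at multiple zeros of $h'$. Fornæss et al. [10] show that a Newton-type method finds a root from all starting points outside a countable union of curves. Kalantari [11] obtains a root from almost every starting point when the nonroot critical points are simple. Special root-finding algorithms can use higher derivatives to avoid exceptional starting points [12].

Although the Hessian vanishes at the monkey saddle, every other point is indefinite. Can the method of [6] converge to such a saddle? We answer this for descent pairs whose direction of negative curvature is a suitably scaled, sufficiently accurate eigenvector.

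* At a stationary point with zero Hessian and leading form $P$, the answer depends on the sign of one number $\Lambda(P)$. If $\Lambda(P)<0$, no infinite run converges to the point, whatever the starting point and the memory (Theorem 3.1). If $\Lambda(P)>0$, convergent runs exist from an open set (Theorem 3.3).
* For a singular nonzero Hessian, the same condition on the cubic term excludes every approach tangent to the kernel (Theorem 3.4).
* On $|h|^2$, every infinite run converges to a root (Theorem 4.2). With exact eigenvectors and a rank condition on the data, no infinite run converges to the origin of a deep linear network (Theorem 4.3).

Two facts combine in the proof. Euler's identity shows that a downhill eigenvector of negative curvature cannot point appreciably towards the saddle. The Wolfe curvature condition makes the step so long that the remaining error terms do not matter.

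Section 2 describes the rule and the algorithm. Section 3 contains the convergence analysis. Section 4 gives applications, and examples showing why the hypotheses are needed.

## 2. The nonmonotone second-order Wolfe's rule with spectral descent pairs

Fix $0<c_1\le c_2$, $\eta\in(0,1]$ and $\omega\in[0,1]$.

**Definition 2.1.** We call $(s_k,d_k)$ a *spectral descent pair* if

$$g_k^Ts_k\le-c_1\|g_k\|^2,\qquad \|s_k\|\le c_2\|g_k\|, \tag{2.1}$$

and $d_k$ is chosen as follows. If $\lambda_k=0$, then $d_k=0$ and we put $\mu_k=0$. Otherwise $d_k=|\mu_k|^{1/2}v_k$, where $\|v_k\|=1$, $\mu_k=v_k^TH_kv_k$ and

$$g_k^Tv_k\le0,\qquad \mu_k\le\eta\lambda_k,\qquad \|H_kv_k-\mu_kv_k\|\le\omega|\mu_k|. \tag{2.2}$$

The square-root scaling comes from [2]. A least eigenvector with the appropriate sign satisfies (2.2) with $\eta=1$ and $\omega=0$.

**Definition 2.2.** A point $x^*$ is *totally degenerate of order* $p\ge3$ if $D^jf(x^*)=0$ for $1\le j<p$ and $D^pf(x^*)\ne0$. Its *leading form* is $P(u)=D^pf(x^*)[u,\dots,u]/p!$. For any form $P$, put

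$$\Lambda(P)=\max_{\|u\|=1}\lambda_{\min}(\nabla^2P(u)).$$

We call $P$ *nowhere convex* if $\Lambda(P)<0$.

Let $\phi_k(\alpha)=f(x_k+\alpha d_k+\alpha^2s_k)$. Then

$$\phi_k'(0)\le0,\qquad \phi_k''(0)\le-2c_1\|g_k\|^2-\mu_k^2. \tag{2.3}$$

Given an integer $M\ge0$, let $l(k)$ maximize $f_j$ over $\max\{0,k-M\}\le j\le k$. For $0<\rho<\delta<1$, the rule of [6] is

$$\phi_k(\alpha)\le f_{l(k)}+\tfrac12\rho\alpha^2\phi_k''(0), \tag{2.4}$$

$$\phi_k'(\alpha)\ge\delta[\phi_k'(0)+\alpha\phi_k''(0)]. \tag{2.5}$$

**Algorithm 2.3.**

Step 0. Choose $x_0$, the constants above and $\alpha_{\max}>0$. Set $k=0$.

Step 1. If $g_k=0$ and $\lambda_k=0$, stop.

Step 2. Choose a spectral descent pair $(s_k,d_k)$.

Step 3. Choose $\alpha_k>0$ satisfying (2.4)–(2.5). If $\alpha_k>\alpha_{\max}$, require (2.4) also with $f_k$ in place of $f_{l(k)}$.

Step 4. Set $x_{k+1}=x_k+\alpha_kd_k+\alpha_k^2s_k$, increase $k$ by one, and return to Step 1.

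A *run* is any sequence that the algorithm can generate in exact arithmetic. In [6], steps beyond $\alpha_{\max}$ are forbidden, which may leave no admissible step (Remark 3.2). Step 3 permits all the steps permitted there, and it is always feasible when $f$ is bounded below. Indeed, as in [2,6], the function $\phi_k(\alpha)-f_k-\frac12\rho\alpha^2\phi_k''(0)$ is negative for small $\alpha>0$ and tends to $+\infty$. At its first positive zero, (2.5) holds strictly. Hence an interval to the left of that zero is admissible.

At an indefinite iterate, define

$$t_k=\alpha_k\|d_k\|,\qquad b_k=s_k/|\mu_k|,\qquad \psi_k(t)=f(x_k+tv_k+t^2b_k).$$

Then $x_{k+1}=x_k+t_kv_k+t_k^2b_k$ and $\|b_k\|\le c_2\|g_k\|/|\mu_k|$.

**Lemma 2.4.** *Let $x_k$ be indefinite, and write $r_k=\|x_k\|$. Then*

(a) $t_k\le(1+c_2/c_1)\|x_{k+1}-x_k\|$;

(b) $t_k\max_{[0,t_k]}\psi_k'''\ge2(1-\delta)|\mu_k|$;

(c) $x_k^Tv_k\ge-\omega r_k-|v_k^T(H_kx_k-\nu g_k)|/|\mu_k|$ *for every* $\nu\ge0$;

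(d) $r_{k+1}^2\ge r_k^2+2t_kx_k^Tv_k+t_k^2[1-2\|b_k\|(r_k+t_k)]$.

**Proof.** We omit the index $k$ and put $\Delta=x_{k+1}-x_k$.

(a) Since $-g^T\Delta\ge c_1\alpha^2\|g\|^2$, we have $\alpha^2\|s\|\le(c_2/c_1)\|\Delta\|$. Now use $tv=\Delta-\alpha^2s$.

(b) Condition (2.5) is invariant under rescaling of $\alpha$. Also $\psi'(0)\le0$ and $\psi''(0)=\mu+2g^Tb\le\mu$. Therefore

$$\psi'(t)-\psi'(0)-t\psi''(0)\ge-(1-\delta)[\psi'(0)+t\psi''(0)]\ge(1-\delta)t|\mu|.$$

The left side is at most $\frac12t^2\max_{[0,t]}\psi'''$.

(c) By (2.2),

$$\mu x^Tv\le v^THx+\omega|\mu|r\le v^T(Hx-\nu g)+\omega|\mu|r.$$

Divide by $\mu<0$.

(d) Expand $\|(x+tv)+t^2b\|^2$ and use $\|x+tv\|\le r+t$. $\square$

To apply (b), we use the formula

$$\psi_k'''(t)=D^3f[w,w,w]+6w^THb_k,\qquad w=v_k+2tb_k, \tag{2.6}$$

where the derivatives are evaluated at $x_k+tv_k+t^2b_k$.

## 3. Convergence analysis

Write $r_k=\|x_k-x^*\|$. In the local proofs we translate $x^*$ to the origin and omit the index $k$.

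**Theorem 3.1.** *Let $x^*$ be totally degenerate of order $p$, with nowhere convex leading form $P$. Put*

$$L=\max_{\|u\|=1}\|D^3P(u)\|,\qquad \tau=\frac{(1-\delta)\eta|\Lambda(P)|}{2L},$$

*and suppose that $\omega\le\tau/4$. There is $\epsilon>0$ such that, in every run,*

$$0<r_k\le\epsilon\quad\Longrightarrow\quad r_{k+1}^2\ge(1+\tau^2/4)\,r_k^2. \tag{3.1}$$

*In particular, no infinite run converges to $x^*$.*

**Proof.** Write $\Lambda=\Lambda(P)$. Taylor's formula gives $D^jf(x)=D^jP(x)+O(r^{p+1-j})$ for $j=1,2,3$. Euler's identity gives $\nabla^2P(x)x=(p-1)\nabla P(x)$. Hence, for small $r>0$, the point $x$ is indefinite and

$$|\mu|\ge\eta(|\Lambda|-O(r))r^{p-2},\qquad \|b\|=O(r),\qquad Hx-(p-1)g=O(r^p). \tag{3.2}$$

We first show that

$$t\ge\tau r. \tag{3.3}$$

The identity $(p-2)\nabla^2P(u)=D^3P(u)[u]$ implies $|\Lambda|\le L/(p-2)$, so $\tau\le1/(2(p-2))$. Suppose that $t<\tau r$. For small $r$, the search arc then lies in the ball of radius $(1+1/(p-2))r$. On this ball $\|D^3P\|\le eLr^{p-3}$, where $e$ is Euler's number. By (2.6) and (3.2), $\psi'''\le(eL+O(r))r^{p-3}$ on $[0,t]$. Lemma 2.4(b) now gives $t\ge(4/e-O(r))\tau r$, a contradiction. This proves (3.3).

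If $r_{k+1}\ge1$, then (3.1) holds for $\epsilon\le1/2$. Otherwise $t=O(1)$ by Lemma 2.4(a). Using Lemma 2.4(c) with $\nu=p-1$, together with (3.2) and (3.3), we obtain

$$x^Tv\ge-\omega r-O(r^2)\ge-\left(\tfrac14+O(r)\right)t.$$

Lemma 2.4(d) then yields, for small $r$,

$$r_{k+1}^2\ge r^2+\left(\tfrac12-O(r)\right)t^2\ge(1+\tau^2/4)r^2.$$

Finally, an infinite run never equals $x^*$, since it would stop there. By (3.1) it cannot converge to $x^*$. $\square$

**Remark 3.2.** The proof does not use (2.4), so the result is independent of the reference value and of $M$. A run leaves the ball of radius $\epsilon$ within $O(1+\log(\epsilon/r_k))$ steps. Also, (3.3) forces $\alpha_k$ to be at least a constant multiple of $r_k^{2-p/2}$. For $p\ge5$, a strict upper bound on $\alpha_k$ therefore leaves no admissible step near $x^*$.

The converse reflects the familiar linear convergence of Newton's method at singular solutions [13].

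**Theorem 3.3.** *Let $x^*$ be totally degenerate with $\Lambda(P)>0$, and let $c_1/c_2$ be sufficiently small. From each point of some nonempty open set there is a monotone infinite run converging to $x^*$, in which $H_k\succ0$ and $s_k$ is a positive multiple of Newton's direction.*

**Proof.** Choose a unit vector $u$ and a closed neighborhood $U$ of $u$ in the unit sphere on which $\nabla^2P\succ0$. By Euler's identity, $P>0$ on $U$. If $x/r\in U$ and $r$ is small, then $H\succ0$ has bounded condition number, and

$$w:=-H^{-1}g=-x/(p-1)+O(r^2).$$

Thus $d=0$, and $s=c_2\|g\|w/\|w\|$ satisfies (2.1) when $c_1/c_2$ is small.

Fix $q\in(0,1)$ with $\rho<q^{p-1}<\delta$, and take the step $\Delta=(p-1)(1-q)w$. Then $x+\Delta=qx+O(r^2)$. Up to errors $O(r^{p+1})$,

$$g^T\Delta=-p(1-q)P(x),\qquad g(x+\Delta)^T\Delta=q^{p-1}g^T\Delta,$$

$$f(x+\Delta)-f(x)=-(1-q^p)P(x).$$

Since $1-q^p\ge p(1-q)q^{p-1}$, for small $r$ we get

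$$f(x+\Delta)\le f(x)+\rho g^T\Delta,\qquad g(x+\Delta)^T\Delta\ge\delta g^T\Delta.$$

For $d=0$, these are the monotone form of (2.4) and condition (2.5).

The radius decreases geometrically, and the direction $x/r$ changes by $O(r)$ in each step. Its total change is therefore $O(r_0)$. Consequently all directions remain in $U$ if $r_0$ is small and $x_0/r_0$ is close to $u$. $\square$

These theorems leave only the case $\Lambda(P)=0$. If $u$ attains this maximum, adding a small positive multiple of $(u^Tx)^{p-2}\|x\|^2$ makes $\Lambda$ positive. The undecided forms thus constitute a semialgebraic set with empty interior, which has measure zero.

Next, we allow a nonzero Hessian.

**Theorem 3.4.** *Let $x^*$ be second-order stationary, with $K=\ker H(x^*)\ne\{0\}$. Suppose that the form $P(z)=D^3f(x^*)[z,z,z]/6$ on $K$ is nowhere convex. Write $x_k-x^*=y_k+z_k$, where $z_k\in K$ and $y_k\perp K$. There are $\omega_0,\kappa,\epsilon>0$ and $\theta>1$ such that, if $\omega\le\omega_0$, $0<r_k\le\epsilon$, $r_{k+1}\le\epsilon$ and $\|y_k\|\le\kappa\|z_k\|$, then*

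$$\|y_{k+1}\|\le\kappa\|z_{k+1}\|,\qquad \|z_{k+1}\|\ge\theta\|z_k\|.$$

*Hence an infinite run converging to $x^*$ must satisfy $\|y_k\|>\kappa\|z_k\|$ for all large $k$.*

**Proof.** Let $H^*=H(0)$ and $T=D^3f(0)$. Constants $C$ below do not depend on $\omega$, $\kappa$ or $\epsilon$, provided the last two are small. We have

$$g=H^*x+\tfrac12T[x,x]+O(r^3),\qquad H=H^*+T[x]+O(r^2).$$

Testing $H$ on a least eigenvector of $\nabla^2P(z)$ in $K$ gives $\lambda\le\Lambda(P)r/2$. On the other hand, $H^*\succeq0$ gives $\lambda\ge-Cr$. Thus $r/C\le|\mu|\le Cr$ and $\|b\|\le C$. By (2.2), $\|Hv\|\le Cr$, so $\|H^*v\|\le Cr$. The component of $v$ orthogonal to $K$ therefore has norm at most $Cr$.

Lemma 2.4(a) gives $t\le C\epsilon$, so $\psi'''\le C$ on $[0,t]$. By Lemma 2.4(b), $t\ge\tau r$ for a constant $\tau\in(0,1)$ independent of $\omega,\kappa,\epsilon$.

Since $Hx-2g=-H^*y+O(r^3)$, Lemma 2.4(c) with $\nu=2$ gives $x^Tv\ge-\omega r-C(\|y\|+r^2)$. For small $\omega_0,\kappa,\epsilon$, it follows that

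$$z^Tv\ge-(\omega+C\kappa+Cr)r\ge-t/4.$$

Hence $\|z+tv\|^2\ge\|z\|^2+t^2/2$, and

$$\|z+tv\|-\|z\|\ge\frac{t^2/2}{2\|z\|+t}\ge\frac{\tau t}{6}.$$

Both $\|z_{k+1}-(z+tv)\|$ and $\|y_{k+1}-y\|$ are at most $Ct(r+t)$. Fix $\kappa\le1$ and decrease $\epsilon$ until this bound is at most $\kappa\tau t/12$. Then

$$\|z_{k+1}\|\ge\|z\|+\frac{\tau t}{12},\qquad \|y_{k+1}\|\le\kappa\left(\|z\|+\frac{\tau t}{12}\right).$$

The assertions follow with $\theta=1+\tau^2/12$. $\square$

The transversal approach cannot be excluded. For $f=y^2+z_1^3-3z_1z_2^2$, the sequence $(\delta^ky_0,0,0)$ with $y_0\ne0$ is a run with $s_k=-g_k$.

We now turn to global convergence.

**Assumption 3.5.** The level set $\Omega=\{x:f(x)\le f_0\}$ is compact.

The next lemma adapts the arguments of [3,6] to the longer steps allowed in Step 3.

**Lemma 3.6.** *Under Assumption 3.5, every infinite run remains in $\Omega$, its values $f_k$ converge to some $f^*$, and $g_k\to0$, $\lambda_k\to0$.*

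**Proof.** By (2.4), the sequence $f_{l(k)}$ is nonincreasing and the run remains in $\Omega$. Let $f^*=\lim f_{l(k)}$, so that $\limsup f_k\le f^*$.

Suppose that $f_{k+1}\to f^*$ along a sequence of indices tending to infinity. Along these indices, (2.4) gives $\alpha_k^2\phi_k''(0)\to0$. For those with $\alpha_k\le\alpha_{\max}$, (2.3) implies $x_{k+1}-x_k\to0$. For the others, $f_k\ge f_{k+1}$. In both cases $f_k\to f^*$ along the same indices.

By induction, $f_{l(k)-j}\to f^*$ for $0\le j\le M$. Since $0\le l(k+M)-k\le M$, we obtain $f_k\to f^*$. Therefore $\alpha_k^2\phi_k''(0)\to0$ along the whole run.

If $|\phi_k''(0)|$ were bounded away from zero on a subsequence, then $\alpha_k\to0$ on that subsequence. The pairs are bounded, so the argument of Lemma 2.4(b) would give

$$2(1-\delta)|\phi_k''(0)|\le\alpha_k\max_{[0,\alpha_k]}|\phi_k'''|\to0,$$

a contradiction. Now apply (2.2) and (2.3). $\square$

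**Theorem 3.7.** *Suppose that Assumption 3.5 holds, and that only finitely many second-order stationary points in $\Omega$ fail to be local minimizers. Suppose that each of these satisfies the hypotheses of Theorem 3.1, including the bound on $\omega$. Then every limit point of every infinite run is a local minimizer.*

**Proof.** By Lemma 3.6, the set $Z$ of limit points consists of second-order stationary points with value $f^*$. Write $Z=Z_1\cup Z_2$, where $Z_2$ consists of its local minimizers, and suppose that $Z_1\ne\emptyset$.

Each point of $Z_1$ has a punctured neighborhood of indefinite points, so it is isolated in $Z$. Thus $Z_2$ is compact. Choose small closed balls $B(\bar x)$ around the points $\bar x\in Z_1$, and a compact neighborhood $B_2$ of $Z_2$ on which $f\ge f^*$. We may take these sets at mutual distances at least some $\sigma>0$. They contain all late iterates.

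For $x_k\in B(\bar x)$, put $r_k=\|x_k-\bar x\|$ and $V_k=r_k^{p}>0$, where $p$ is the order of $\bar x$. Along these indices, $r_k\to0$ and $V_k\to0$. We claim that, for large $k$, the next iterate is again in one of the balls and $V_{k+1}\ge V_k$.

If $x_{k+1}\in B(\bar x)$, this is Theorem 3.1. Otherwise the step has length at least $\sigma$. Since $s_k,d_k\to0$, we must have $\alpha_k>\alpha_{\max}$, so the monotone form of (2.4) holds. By (3.2), $\|b_k\|=O(r_k)$, and hence $t_k\ge\sigma/2$. Therefore

$$f_{k+1}\le f^*+O(r_k^p)-\tfrac12\rho|\mu_k|t_k^2\le f^*-cr_k^{p-2}$$

for some $c>0$. It follows that $x_{k+1}\notin B_2$, so $x_{k+1}$ lies in another ball. There $|f_{k+1}-f^*|\le CV_{k+1}$, which gives

$$V_{k+1}\ge\frac{c}{Cr_k^2}V_k\ge V_k.$$

This proves the claim. Thus $V_k$ is eventually defined, positive and nondecreasing, contradicting $V_k\to0$. $\square$

## 4. Examples

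We begin by showing how to recognize nowhere convex forms, and that they are common in high dimension.

**Proposition 4.1.** *Let $P$ be a form of degree $p\ge3$ on $R^m$.*

(a) *Suppose that $\nabla^2P(u)\ne0$ for all $u\ne0$, and that some $A\succ0$ satisfies $\operatorname{tr}(A\nabla^2P)\equiv0$. Then $P$ is nowhere convex. For $p=3$, the converse holds.*

(b) *Let $P(u)=\sum\xi_{i_1\dots i_p}u_{i_1}\cdots u_{i_p}$, with independent standard normal coefficients. For fixed $p$ and large $m$, the form is nowhere convex with probability at least $1-\exp(-c_pm^2)$, where $c_p>0$.*

**Proof.** (a) A nonzero positive semidefinite matrix has positive inner product with $A$, which proves the first assertion. For a nowhere convex cubic, the subspace $\{\nabla^2P(u):u\in R^m\}$ misses the compact convex set $\{X\succeq0:\operatorname{tr}X=1\}$. A separating functional supplies $A$.

(b) For a unit vector $u$, let $F(u,\xi)$ be the Frobenius distance from $\nabla^2P(u)$ to the positive semidefinite cone. It is $p^2$-Lipschitz in $\xi$ and $p^3\|\xi\|$-Lipschitz in $u$. Moreover,

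$$F(u,\xi)+F(u,-\xi)\ge\|\nabla^2P(u)\|_F.$$

By rotation invariance, we may compute its mean with $u$ the last coordinate vector. The Hessian entries with $i<j<m$ are then centered normal variables of variance at least one. The Cauchy–Schwarz inequality gives

$$\mathbb E F\ge\tfrac12\sqrt{\tfrac2\pi\tbinom{m-1}{2}}\ge m/4$$

for large $m$.

An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by $a$, in a given direction, with probability at most $\exp(-a^2/(2\ell^2))$ [14]. Thus $F(u,\xi)\le m/8$ has probability at most $\exp(-m^2/(128p^4))$, and $\|\xi\|>2m^{p/2}$ has probability at most $\exp(-m^p/2)$. Take a union bound over an $m^{-p/2}$-net of the sphere with at most $(3m^{p/2})^m$ points. With the asserted probability, $F\ge m/8-2p^3>0$ on the whole sphere. $\square$

For cubic forms, (a) reduces the hypothesis to a rank test and a semidefinite feasibility problem. It applies, for instance, at the origin of the tensor approximation objective $\frac12\|\sum_ja_j\otimes b_j\otimes c_j-\mathcal A\|^2$ when the three unfoldings of $\mathcal A$ have full row rank. The leading form $-\sum_j\mathcal A(a_j,b_j,c_j)$ is harmonic, and its Hessian vanishes only at zero.

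**Theorem 4.2.** *Let $h$ be a nonconstant complex polynomial, let $f=|h|^2$ on $\mathbb C=R^2$, and suppose that $\omega\le(1-\delta)\eta/(8\deg h)$. Every infinite run converges to a root of $h$. A finite run stops at a root or at a common zero of $h'$ and $h''$.*

**Proof.** Assumption 3.5 holds. The gradient is $2h\overline{h'}$, and the Hessian has eigenvalues $2(|h'|^2\pm|hh''|)$. A second-order stationary point that is not a root therefore satisfies $h'=h''=0$. Such points are finite in number.

At each of them, the leading form is $P(\zeta)=\operatorname{Re}(A\zeta^p)$ with $A\ne0$ and $3\le p\le\deg h$. In particular, the point is not a local minimizer. We have

$$\Lambda(P)=-p(p-1)|A|,\qquad L=p(p-1)(p-2)|A|,$$

so the bound on $\omega$ in Theorem 3.1 holds. By Theorem 3.7, all limit points of an infinite run are roots.

At a root of multiplicity $j$, the ratio $|hh''|/|h'|^2$ tends to $(j-1)/j<1$. Hence $d_k=0$ for large $k$. Steps with $\alpha_k\le\alpha_{\max}$ tend to zero. For the others, monotone decrease gives $\rho c_1\alpha_k^2\|g_k\|^2\le f_k$, and so

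$$\|x_{k+1}-x_k\|\le\frac{c_2f_k}{\rho c_1\|g_k\|}=\frac{c_2|h(x_k)|}{2\rho c_1|h'(x_k)|}\to0.$$

A bounded sequence with finitely many limit points and vanishing increments converges. $\square$

Since the admissible steps contain an interval, the line search can always reject the finitely many points where $g=0$, $H=0$ and $f>0$. With this precaution, the method reaches or converges to a root from every starting point other than those points.

Exact homogeneity also lets us treat some leading forms with $\Lambda(P)=0$.

**Theorem 4.3.** *Let $x=(W_1,\dots,W_N)$ with $N\ge3$, and let $f(x)=\frac12\|W_N\cdots W_1X-Y\|_F^2$. Suppose that $YX^T$ has full row rank and that $\omega=0$. Every step from a point sufficiently close to the origin strictly increases $\|x_k\|$. In particular, no infinite run converges to the origin.*

**Proof.** Write $f=\ell\circ\Phi$, where $\Phi(x)=W_N\cdots W_1$. Put $S=YX^T$, $P=-\langle S,\Phi\rangle$ and $a=\|\nabla^2P(x)\|$. Let $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity.

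For $j\ge2$, testing the $(1,j)$ block of $\nabla^2P$ on rank-one matrices gives

$$a\ge\|S^TW_{N:j+1}\|\,\|W_{j-1:2}\|\ge\sigma_{\min}(S)\|W_{N:j+1}\|\,\|W_{j-1:2}\|.$$

Multiplying by $\|W_1\|$ bounds the derivative of $\Phi$ with respect to $W_j$. Multiplying the inequality for $j=2$ by $\|W_2\|$ bounds the derivative with respect to $W_1$. Hence $\|D\Phi\|=O(ra)$, and Euler's identity gives $\|\Phi\|=O(r^2a)$. By the chain rule,

$$g=O(ra),\qquad H=\nabla^2P+O(r^2a),$$

$$Hx-(N-1)g=N\,D\Phi^T\nabla^2\ell\,\Phi=O(r^3a^2).$$

If $a=0$, the algorithm stops at $x$. Otherwise, since $\nabla^2P$ has trace zero, $x$ is indefinite for small $r$, with $|\mu|\ge ca$ for a constant $c>0$. Thus $\|b\|=O(r)$.

We may assume that $r_{k+1}<1$. Lemma 2.4(a) and (b) then give $t=O(1)$ and $a=O(t)$. Part (c) gives $x^Tv\ge-O(r^3)t$. Finally, part (d) gives $r_{k+1}^2\ge r^2+(1-O(r))t^2>r^2$. $\square$

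The last three examples show that Theorem 3.1 fails if we drop the curvature condition, enlarge the scaling exponent, or drop the residual bound.

**Example 4.4 (Armijo's rule).** Let $f=\operatorname{Re}(\xi+iy)^5$, and consider points with small $\xi>0$ and $|y|\le10\xi^{3/2}$. There

$$g=(5\xi^4,0)+O(\xi^{9/2}),\qquad H=20\xi^3[\operatorname{diag}(1,-1)+O(\xi^{1/2})].$$

Take $s=-g$, and take $v$ proportional to $(-\xi^{1/4},\pm1)$, with the sign opposite to that of $y$. Then $g^Tv<0$, $\mu/\lambda\to1$, and the relative residual in (2.2) is $O(\xi^{1/4})$.

The unit step gives

$$\xi_+=\xi-(\sqrt{20}+o(1))\xi^{7/4},\qquad |y_+|\le6\xi^{3/2},$$

so it stays in the region. It decreases $f$ by $(5\sqrt{20}+o(1))\xi^{23/4}$, whereas $\phi''(0)=O(\xi^6)$. Backtracking from $\alpha=1$ therefore accepts every unit step. The iterates converge to the saddle, although the relative residuals tend to zero.

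**Example 4.5 (The scaling).** Replace $|\mu_k|^{1/2}$ by $|\mu_k|^\gamma$ with $\gamma>1/2$; the scaling $\gamma=1$ is used, for example, in [15]. Choose $p$ with $2\gamma(p-2)>p$, and let $f=\operatorname{Re}\zeta^p$. At $x=(r,0)$, take the exact eigenvector $d=|\lambda|^\gamma(0,1)$. With $\rho<q^{p-1}<\delta$, set

$$\alpha^2=(1-q)r/\|g\|,\qquad s=-g-d/\alpha.$$

The choice of $p$ gives $s=-g+o(\|g\|)$ and $\alpha^2d^THd=o(r^p)$. The next point is exactly $(qr,0)$, and the rule holds for small $r$ by the computation in Theorem 3.3. The run converges to the saddle. Thus $1/2$ is the largest exponent for which the conclusion holds at all orders $p$.

**Example 4.6 (The Bunch–Parlett direction).** The experiments in [6] use the Bunch–Parlett factorization [16], from which a direction of negative curvature is obtained as in [2]. This direction need not have a small residual. Put

$$u=\frac{18+i}{\sqrt{325}},\qquad A=\frac{2-3i}{u^2},\qquad f(\zeta)=\left|1+\tfrac12A\zeta^4\right|^2.$$

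At $\zeta=ru$,

$$H=12r^2\begin{pmatrix}2&3\\3&-2\end{pmatrix}+O(r^6).$$

The trace is positive and $2/3>(1+\sqrt{17})/8$, so the factorization pivots on the positive diagonal entry. The resulting direction has length of order $r$. It is asymptotically parallel to $-3+2i$, and hence to the chord $\Delta=(-1+\frac34i)\zeta$ from $\zeta$ to $\frac34i\zeta$. Since $Au^4=(58-69i)/25$, we find, up to errors $O(r^8)$,

$$g^T\Delta=-r^4,\qquad \Delta^TH\Delta=-\tfrac{75}{2}r^4,$$

$$f(\zeta+\Delta)-f(\zeta)=-\tfrac{203}{128}r^4,\qquad g(\zeta+\Delta)^T\Delta=\tfrac{243}{32}r^4.$$

Along this chord, (2.5) and the monotone form of (2.4) hold strictly for every $\delta$ and every $\rho\le1/12$.

For any $s$ satisfying (2.1), the search arc divided by $r$ converges in $C^1$ to the line of this chord. The line crosses the ray through $iu$ transversally. For small $r$, an admissible step therefore lands exactly on that ray, at radius $(\frac34+o(1))r$. Both $f$ and the pivoting rule are invariant under $\zeta\mapsto i\zeta$, so the construction repeats. The iterates spiral into the saddle at the origin.

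## 5. Conclusions

With spectral descent pairs of sufficiently small residual, the second-order Wolfe's rule excludes more points than the second-order necessary conditions do. A totally degenerate point with a nowhere convex leading form is never the limit of an infinite run, and the criterion is sharp apart from a set of leading forms of measure zero. The method needs neither third derivatives nor randomization for this. The result can fail for Bunch–Parlett directions. We have not characterized the general borderline case $\Lambda(P)=0$, or the transversal approaches that remain possible when the Hessian is nonzero.

## References

[1] G.P. McCormick, A modification of Armijo's step-size rule for negative curvature, Math. Program. 13 (1977) 111–115.

[2] J.J. Moré, D.C. Sorensen, On the use of directions of negative curvature in a modified Newton method, Math. Program. 16 (1979) 1–20.

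[3] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[4] M.C. Ferris, S. Lucidi, M. Roma, Nonmonotone curvilinear line search methods for unconstrained optimization, Comput. Optim. Appl. 6 (1996) 117–136.

[5] W. Sun, Q.Y. Zhou, An unconstrained optimization method using nonmonotone second order Goldstein's line search, Sci. China Ser. A 50 (2007) 1389–1400.

[6] X. Han, W. Sun, C. Dang, Nonmonotone second-order Wolfe's line search method for unconstrained optimization problems, Comput. Math. Appl. 60 (2010) 2517–2525.

[7] K. Kawaguchi, Deep learning without poor local minima, in: Advances in Neural Information Processing Systems 29, 2016.

[8] J.D. Lee, M. Simchowitz, M.I. Jordan, B. Recht, Gradient descent only converges to minimizers, in: Conference on Learning Theory, 2016.

[9] A. Anandkumar, R. Ge, Efficient approaches for escaping higher order saddle points in non-convex optimization, in: Conference on Learning Theory, 2016.

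[10] J.E. Fornæss, M. Hu, T.T. Truong, Backtracking New Q-Newton's method for finding roots of meromorphic functions in 1 complex variable: global convergence, and local stable/unstable curves, preprint, 2024.

[11] B. Kalantari, The robust Newton method for polynomials and its polynomiography, arXiv:2003.00372.

[12] M.W. Hirsch, S. Smale, On algorithms for solving $f(x)=0$, Comm. Pure Appl. Math. 32 (1979) 281–312.

[13] A. Griewank, On solving nonlinear equations with simple singularities or nearly singular solutions, SIAM Rev. 27 (1985) 537–563.

[14] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[15] C.W. Royer, S.J. Wright, Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization, SIAM J. Optim. 28 (2018) 1448–1477.

[16] J.R. Bunch, B.N. Parlett, Direct methods for solving symmetric indefinite systems of linear equations, SIAM J. Numer. Anal. 8 (1971) 639–655.
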